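# The Cost of Fixed Poles in Dissipativity-Preserving Moment Matching for Linear Parametric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric model that matches $\nu$ moments can be made asymptotically stable with $\nu$ states and with poles that do not depend on the parameter. We determine how many states such a model needs, in the worst case, to preserve passivity or an $L_2$-gain bound. The systems considered are linear, single-input single-output, asymptotically stable, and Lipschitz in $\ell\ge1$ parameters ranging over a compact set. Systems and models have no feedthrough, and the $\nu\ge2$ interpolation points are simple and lie on the imaginary axis. For every choice of these points the answer is exactly $\lfloor 3\nu/2\rfloor+1$ for passivity and $\min\{\lfloor 3\nu/2\rfloor+\ell,\,2\nu-1\}$ for the gain. Models of these orders are constructed from the moments alone, without a storage function of the original system. We also quantify how models of lower order degenerate as a dissipativity margin tends to zero.

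## I. Introduction

Parametric model reduction replaces a family of large systems by a family of small ones, which is then evaluated at many parameter values [1]. The most convenient reduced families are those in which the parameter enters only the output map. One simulation of the state then serves all parameter values, and fitting the parameter dependence is a linear problem that cannot destroy stability.

Zhang, Mao, Shakib, and Scarciotti [2] extended the moment matching framework of [3] to parametric systems. Their models of order $\nu$ have state matrix $S-G(p)L$, where $(S,L)$ encodes the interpolation points and $G$ is free. They point out that a constant $G$ is enough for stability [2, Remarks 2 and 3], and they make this choice in their data-driven examples. To preserve dissipativity they instead use a parameter-dependent $G$, computed from a storage function of the full-order system [2, Theorem 3]. This contrast raises a question. *Do the poles have to move in order to preserve dissipativity and, if they do not, how many additional states does it cost to keep them fixed?*

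For a single system, passivity-preserving interpolation is well developed, see, *e.g.*, [4]–[6]. Interpolation on the boundary of the stability region is also classical [7], [8, Chapter 21]. In particular, $\nu$ unimodular values on the unit circle are interpolated by a Blaschke product of degree at most $\nu-1$ [9], [10]. In these results the poles depend on the data. For parametric models, passivity has been imposed by structured optimisation [11] and by perturbation [12], while positive real fitting with a given denominator is a convex problem [13]. These methods do not determine the order at which exact interpolation becomes feasible.

The closest result known to us is due to Alpay and Lewkowicz [14]. For $\nu$ nodes in the *open left half-plane*, they obtain positive real interpolants of degree at most $\nu$ whose denominator can be chosen independently of the data. They add to an arbitrary interpolant a large multiple of a strictly positive real function that vanishes at the nodes. We borrow this device and their barycentric form. On the imaginary axis the added function cannot be strictly positive real, and we show that about $\nu/2$ further states become unavoidable.

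**Contributions.** In the setting of Assumptions 1 and 2 below, we prove the following. (1) The worst-case order of a passive fixed-pole model is $\lfloor3\nu/2\rfloor+1$, regardless of the number $\ell$ of parameters. (2) For an $L_2$-gain bound it is $\min\{\lfloor3\nu/2\rfloor+\ell,2\nu-1\}$, so that each parameter costs exactly one state until the order saturates. (3) A margin on the moments permits lower orders, but the models then degenerate. We give sharp rates, for a given stable denominator in the case of passivity and for even $\nu$ in the case of the gain. (4) Any bounded estimate of the parametric moment yields an exactly dissipative model without increasing the moment errors.

**Organisation.** Section II formulates the problem and states the main result. Sections III and IV prove it for passivity and for the $L_2$-gain, respectively. Section V treats margins and estimated moments and gives an illustration. Section VI concludes the paper.

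**Notation.** The imaginary unit is $\iota$, the spectrum of a matrix $A$ is $\sigma(A)$, and its conjugate transpose is $A^*$. A polynomial is Hurwitz if all its roots have negative real part. A real rational function is positive real if it is analytic, with non-negative real part, in the open right half-plane. The $\mathcal H_\infty$-norm is $\|\cdot\|_\infty$, and $\|\cdot\|$ is the maximum norm of a vector.

## II. Moment Matching with Fixed Poles

### A. Notion of Parametric Moment and of Fixed-Pole Model

Consider the real, single-input single-output system
$$
\dot x=A(p)x+B(p)u,\qquad y=C(p)x, \tag{1}
$$
with $p\in\mathcal P\subset\mathbb R^\ell$, $\ell\ge1$, and transfer function $W(s,p)$. The interpolation points are the eigenvalues of a matrix $S\in\mathbb R^{\nu\times\nu}$. We use the spectral conditions of the data-driven setting of [2].

**Assumption 1.** The eigenvalues of $S$ are simple and have zero real part, and $\nu\ge2$.

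**Assumption 2.** The set $\mathcal P$ is compact, the mappings $A,B,C$ are Lipschitz, and $A(p)$ is Hurwitz for all $p\in\mathcal P$.

Assumption 1 stands throughout. Write $\nu=2k+\nu_0$ with $\nu_0\in\{0,1\}$. Let $J$ consist of $\pm1,\dots,\pm k$, together with $0$ if $\nu_0=1$. The eigenvalues of $S$ are $s_j=\iota\omega_j$, $j\in J$, where $\omega_{-j}=-\omega_j$ and $\omega_j>0$ for $j>0$. Set
$$
q_+(s)=\prod_{j=1}^k(s^2+\omega_j^2),\qquad q(s)=s^{\nu_0}q_+(s).
$$
A *data vector* is an $\eta\in\mathbb C^J$ with $\eta_{-j}=\bar\eta_j$, so it is specified by its entries with $j\ge0$. The parametric moment $C(p)\Pi(p)$ of [2] is in one-to-one linear correspondence with the data vector $\eta_j(p)=W(s_j,p)$, see [3]. We work with the latter.

**Definition 1.** A real model
$$
\dot\xi=F(p)\xi+G(p)u,\qquad \psi=H(p)\xi, \tag{2}
$$
of order $m$ and with transfer function $W_r(s,p)$, has *fixed poles* if $d(s)=\det(sI-F(p))$ does not depend on $p$. It *matches* system (1) if $d(s_j)\ne0$ and $W_r(s_j,p)=\eta_j(p)$ for all $j\in J$ and $p\in\mathcal P$.

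The transfer function of such a model is $f(s,p)/d(s)$ with $\deg f<m$. Conversely, the controller form realises any such family with $F$ and $G$ constant and with $H(p)$ the row of coefficients of $f$. All our constructions are understood to be realised in this way.

### B. Passivity, $L_2$-Gain, and the Main Result

As in [2], dissipativity means the existence of a non-negative storage function for each $p$. We consider the two supply rates singled out there, namely $uy$ for passivity and $\gamma(p)^2u^2-y^2$ for the $L_2$-gain. We take $\gamma$ positive and Lipschitz. Dividing the output by $\gamma(p)$ reduces the second case to $\gamma=1$, and we then call the system *contractive*.

We use the following classical facts [15], [16].

- A passive system has a positive real transfer function, and a contractive system has $\|W\|_\infty\le1$.
- A controllable, asymptotically stable system is passive if $\operatorname{Re}W\ge0$ on the imaginary axis, and contractive if $|W|\le1$ there.
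- A strictly proper positive real function is the sum of a strictly proper positive real function with poles in the open left half-plane and of non-negative multiples of $s/(s^2+\varpi^2)$, where $\iota\varpi$ ranges over its poles on the imaginary axis.

In particular, the moments of a passive system satisfy $\operatorname{Re}\eta_j\ge0$, and those of a contractive system satisfy $|\eta_j|\le1$.

**Definition 2.** Given $S$ and $\ell$, let $m_{\rm P}$ be the least $m$ such that every passive system (1) satisfying Assumption 2 is matched by a passive fixed-pole model of order at most $m$. Define $m_{\rm G}$ likewise, with "contractive" in place of "passive".

In this definition the poles may be chosen with full knowledge of the family (1).

**Theorem 1.** *Suppose Assumption 1 holds. Then, for every $\ell\ge1$,*
$$
m_{\rm P}=\Big\lfloor\frac{3\nu}{2}\Big\rfloor+1,\qquad
m_{\rm G}=\min\Big\{\Big\lfloor\frac{3\nu}{2}\Big\rfloor+\ell,\ 2\nu-1\Big\}.
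$$
*These orders are achieved by asymptotically stable models with constant $F$ and $G$. They are necessary already for systems that are analytic in $p\in[0,1]^\ell$, even if neither asymptotic stability nor continuity in $p$ is required of the model.*

Since $\lfloor3\nu/2\rfloor=\nu+k$, Theorem 1 is the combination of Theorems 2, 3, 4, and 6 below.

**Remark 1.** With moving poles, $\nu$ states suffice for every contractive system, and for every passive system whose moments do not vanish. This is the standard boundary Pick matrix construction [8], [10], which we recall for comparison. Use complex coordinates in which $S=\operatorname{diag}(s_j)$, $L=[1\ \cdots\ 1]$ and $H=[\eta_j]_{j\in J}$, and let $F=S-GL$. Let $X$ have all diagonal entries equal to a large $\tau$ and, for $i\ne j$, take
$$
X_{ij}=\frac{1-\bar\eta_i\eta_j}{s_j-s_i},\quad G=X^{-1}L^*
\qquad\text{or}\qquad
X_{ij}=\frac{\bar\eta_i+\eta_j}{s_j-s_i},\quad G=X^{-1}H^*,
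$$
respectively. Then $X\succ0$, and $S^*X+XS$ is bounded above by $L^*L-H^*H$ or by $H^*L+L^*H$. Hence the derivative of $\xi^*X\xi$ is at most $u^2-\psi^2$ or $2u\psi$. For large $\tau$ no entry of $G$ vanishes, so $\sigma(F)\cap\sigma(S)=\emptyset$ and the moments are matched. Conjugate symmetry gives a real realisation.

## III. Passivity-Preserving Reduction

### A. A Family of Passive Models

Given a data vector $\eta$, numbers $\beta_1,\dots,\beta_\mu>0$, and $c\in\mathbb R^\mu$, define
$$
U(s)=\sum_{j\in J}\frac{\eta_j}{s-s_j}+\sum_{i=1}^{\mu}\frac{c_i}{s+\beta_i},\qquad
Y(s)=\frac{q'(s)}{q(s)}=\sum_{j\in J}\frac1{s-s_j},
$$
and $b(s)=\prod_i(s+\beta_i)$. The function $Y$ is positive real and takes imaginary values on the imaginary axis. Let $Z=s+1+Y$. We denote by $U_j$, $Y_j$, and $Z_j$ the constant terms of the Laurent expansions of $U$, $Y$, and $Z$ at $s_j$. Note that $U_j$ is linear in $(\eta,c)$.

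**Theorem 2.** *Let $\mu=k$ and let the $\beta_i$ be distinct. The equations*
$$
\operatorname{Im}U_j=\operatorname{Im}(\eta_j\bar Z_j),\qquad j=1,\dots,k, \tag{3}
$$
*determine $c$ as a real-linear function of $\eta$. There is a constant $K$, depending only on $S$ and the $\beta_i$, with the following property. If $\operatorname{Re}\eta_j\ge0$ for all $j$ and $\lambda\ge K\|\eta\|$, then*
$$
W_r=\frac{\lambda+U}{s+1+Y} \tag{4}
$$
*is strictly proper and positive real, and $W_r(s_j)=\eta_j$ for all $j$. It has the Hurwitz denominator $d=((s+1)q+q')b$, of degree $\nu+k+1$, which does not depend on $\eta$ or $\lambda$.*

*Proof.* The coefficient of $c_i$ in the $j$-th equation of (3) is $-\omega_j/(\omega_j^2+\beta_i^2)$. Up to a scaling of the rows this is a Cauchy matrix, so it is invertible.

In the closed right half-plane we have $\operatorname{Re}Z\ge1$ away from the $s_j$, while $qZ$ takes the value $q'(s_j)\ne0$ at $s_j$. Hence $d=qZb$ is Hurwitz. The numerator $(\lambda+U)qb$ has degree at most $\nu+k$, and comparing residues in (4) gives $W_r(s_j)=\eta_j$.

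On the imaginary axis $\operatorname{Re}Z=1$, so that
$$
|Z|^2\operatorname{Re}W_r=\lambda+\operatorname{Re}(U\bar Z).
$$
At $s=s_j+\iota\delta$, with $\delta$ real and small,
$$
\operatorname{Re}(U\bar Z)=\frac{\operatorname{Re}\eta_j}{\delta^2}+\frac{\operatorname{Im}(\eta_j\bar Z_j-U_j)}{\delta}+\mathcal O(\|\eta\|). \tag{5}
$$
The first term is non-negative. The second vanishes for $j>0$ by (3), for $j<0$ by conjugation, and for $j=0$ because $\eta_0,Z_0,U_0$ are real. Outside fixed neighbourhoods of the $s_j$, the product $U\bar Z$ is uniformly $\mathcal O(\|\eta\|)$, since $U$ decays like $1/s$ and $Z$ grows like $s$. Thus $\operatorname{Re}(U\bar Z)\ge-K\|\eta\|$ on the imaginary axis, which proves the claim. ∎

Applying the theorem to $\eta(p)$ with $\lambda=K\max_{\mathcal P}\|\eta(p)\|$ gives $m_{\rm P}\le\nu+k+1$. The resulting $H(p)$ is an affine function of the parametric moment.

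### B. Minimality of the Order

Choose real polynomials $\vartheta_j$, for $j\in J$ with $j\ge0$, such that the curve $t\mapsto(\vartheta_j(t))_j$, $t\in[0,1]$, visits every point with coordinates in $\{0,\pm\pi/2\}$. For $p\in[0,1]^\ell$ set
$$
\eta^{\rm P}_j(p)=\exp\Big(\frac{\iota\pi}{2}\sin\vartheta_j(p_1)\Big),\quad j=1,\dots,k,
$$
and $\eta_0^{\rm P}(p)=\sin^2\vartheta_0(p_1)$ if $\nu_0=1$. By Theorem 2, $\eta^{\rm P}$ is the parametric moment of a passive system that satisfies Assumption 2 and is analytic in $p$. For even $\nu$, Remark 1 matches this system with $\nu$ states.

**Theorem 3.** *Every passive fixed-pole model that matches a system with parametric moment $\eta^{\rm P}$ has order at least $\nu+k+1$.*

*Proof.* Let $d$, of degree $m$, be the characteristic polynomial of the model. Let $\mathcal K$ be the convex cone of strictly proper positive real functions $f/d$. If both $V$ and $-V$ lie in $\mathcal K$, then $V=0$.

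The values of $\eta^{\rm P}$ include all data vectors with $\eta_j\in\{1,\pm\iota\}$ for $j>0$ and $\eta_0\in\{0,1\}$. By taking non-negative combinations, every data vector with non-negative real parts is interpolated by an element of $\mathcal K$.

Let $d_-$, of degree $m_-$, be the Hurwitz factor of $d$, and let $m_0$ be the number of roots of $d$ on the imaginary axis. For a real, strictly proper $V=f/d_-$ we have
$$
\operatorname{Re}V(\iota\omega)=\frac{R(\omega^2)}{|d_-(\iota\omega)|^2},\qquad \deg R\le m_--1.
$$
The linear map $V\mapsto R$ is injective, by the maximum principle. Let $\mathcal V$ be the space of those $V$ for which $\operatorname{Re}V(\iota\omega)$ and its derivative vanish at every $\omega_j$. For $V\in\mathcal V$, the polynomial $R(t)$ is divisible by $t^{\nu_0}\prod_{j=1}^k(t-\omega_j^2)^2$, which has degree $\nu$. Hence
$$
\dim\mathcal V\le\max\{m_--\nu,0\}. \tag{6}
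$$

Let $\mathcal K_0$ consist of the elements of $\mathcal K$ whose real part vanishes at every $s_j$. A non-negative function has zero derivative at its zeros. The decomposition recalled in Section II-B therefore shows that $\mathcal K_0\subset\mathcal V+\mathcal L$, where $\mathcal L$ is spanned by at most $\lceil m_0/2\rceil$ functions $s/(s^2+\varpi^2)$.

The linear map $V\mapsto(\operatorname{Im}V(s_j))_{j=1}^k$ sends $\mathcal K_0$ onto $\mathbb R^k$. The sum of two elements of $\mathcal K_0$ with opposite non-zero images is a non-zero element of its kernel. The span of $\mathcal K_0$ thus has dimension at least $k+1$, and so
$$
k+1\le\lceil m_0/2\rceil+\max\{m_--\nu,0\}.
$$

If $m_-\ge\nu$, this gives $m\ge m_0+m_-\ge\nu+k+1$. Otherwise $m_0\ge2k+1$. In that case take an element of $\mathcal K$ that equals $1$ at $s_{\pm1}$ and vanishes at the other $s_j$. The polynomial $R$ of its stable part is non-zero and is divisible by $t^{\nu_0}\prod_{j=2}^k(t-\omega_j^2)^2$. Hence $m_-\ge\nu-1$, and $m\ge\nu+2k\ge\nu+k+1$. ∎

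## IV. Gain-Preserving Reduction

When a moment lies on the boundary of the admissible region, the Nyquist curve of the model must be tangent to that boundary. For a half-plane the tangent direction is fixed, which is why the matrix in (3) does not depend on $\eta$. For a disc the direction rotates with the moment, and the corresponding matrix can lose rank as $p$ varies. This is how the number of parameters enters.

### A. Two Families of Contractive Models

**Theorem 4.** *The following statements hold.*

1. *Let system (1) be contractive and satisfy Assumption 2, and let $\mu=k+\ell$. For almost every $\beta\in\mathbb R_{>0}^{\mu}$ there is a continuous mapping $c:\mathcal P\to\mathbb R^\mu$ such that, for every sufficiently large constant $\lambda$,*
$$
W_r=\frac{U}{\lambda+Y} \tag{7}
$$
*defines an asymptotically stable, contractive fixed-pole model of order $\nu+k+\ell$ that matches (1).*
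2. *There are a Hurwitz polynomial $d$ of degree $2\nu-1$ and a real-linear map $\eta\mapsto W_r=f/d$, both depending only on $S$, such that $\deg f<\deg d$, $W_r(s_j)=\eta_j$ for all $j$, and $\|W_r\|_\infty=\|\eta\|$.*

*Proof.* *Statement 1.* Consider the $k$ linear equations
$$
\operatorname{Im}(\bar\eta_jU_j-Y_j)=(1-|\eta_j|^2)w_j,\qquad j=1,\dots,k, \tag{8}
$$
in the unknowns $(c,w)\in\mathbb R^\mu\times\mathbb R^k$, where $\eta=\eta(p)$. We first show that, for almost every $\beta$, their matrix has rank $k$ for all $p\in\mathcal P$.

Suppose that a unit vector $v\in\mathbb R^k$ annihilates the matrix from the left at some $p$. The columns of $w$ give $v_j(1-|\eta_j|^2)=0$, so the vector $a=(v_j\bar\eta_j(p))_{j=1}^k$ is non-zero. The columns of $c$ give $\varphi_a(\beta_i)=0$ for all $i$, where
$$
\varphi_a(t)=\frac1{2\iota}\sum_{j=1}^k\Big(\frac{a_j}{t+s_j}-\frac{\bar a_j}{t-s_j}\Big).
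$$
This function is real on the real axis and is not identically zero.

Let $\mathcal A$ be the set of all non-zero vectors $(v_j\bar\eta_j(p))_j$ with $p\in\mathcal P$ and $v$ a unit vector. Assumption 2 makes $\eta$ Lipschitz, so $\mathcal A$ has Hausdorff dimension at most $\ell+k-1=\mu-1$. Each zero of $\varphi_a$ is a simple zero of some derivative $\varphi_a^{(r)}$, $r\ge0$. For fixed $r_1,\dots,r_\mu$, consider the set
$$
\{(a,\beta)\in\mathbb C^k\times\mathbb R_{>0}^\mu:\ \varphi_a^{(r_i)}(\beta_i)=0\ne\varphi_a^{(r_i+1)}(\beta_i)\ \text{for all }i\}.
$$
By the implicit function theorem, it is covered by countably many graphs of smooth maps $a\mapsto\beta$. The exceptional $\beta$ therefore lie in countably many smooth images of subsets of $\mathcal A$. They form a null set in $\mathbb R^\mu$.

Fix $\beta$ outside this set, and let $(c(p),w(p))$ be the solution of (8) of least Euclidean norm. It is continuous, hence bounded, on $\mathcal P$. At $s=s_j+\iota\delta$ we have, uniformly in $p$,
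$$
|U|^2-|Y|^2=-\frac{1-|\eta_j|^2}{\delta^2}-\frac{2\operatorname{Im}(\bar\eta_jU_j-Y_j)}{\delta}+\mathcal O(1). \tag{9}
$$
For $j>0$, equation (8) and completion of the square bound the first two terms above by $(1-|\eta_j|^2)w_j^2$. The case $j<0$ follows by conjugation, and for $j=0$ the second term vanishes. Away from the $s_j$, the function $U$ is uniformly bounded on the imaginary axis. Hence, for all large $\lambda$ and all $p$,
$$
|U|^2\le\lambda^2+|Y|^2=|\lambda+Y|^2
$$
on the imaginary axis. As in Theorem 2, the denominator $(\lambda q+q')b$ of (7) is Hurwitz and $W_r(s_j,p)=\eta_j(p)$. This denominator has degree $\nu+\mu$, and the numerator $Uqb$ has lower degree.

*Statement 2.* We adapt the positive interpolation weights of Fejér and Shepard [17], [18]. Let
$$
\phi_j(s)=(-1)^{\nu-1}\frac{q(s)^2}{(s-s_j)^2},\qquad \Phi=\sum_{j\in J}\phi_j.
$$
Then $\phi_j(\iota\omega)=\prod_{i\ne j}(\omega-\omega_i)^2\ge0$ and $\Phi(\iota\omega)>0$. Spectral factorisation provides a real Hurwitz polynomial $d$ of degree $2\nu-1$ with
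$$
|d(\iota\omega)|^2=\Phi(\iota\omega)^2+\omega^{2\nu-2}|q(\iota\omega)|^2.
$$
Define
$$
W_r(s)=\frac1{d(s)}\sum_{j\in J}\eta_j\,\frac{d(s_j)}{|d(s_j)|}\,\phi_j(s). \tag{10}
$$
The numerator is real and has degree at most $2\nu-2$. Since $|d(s_j)|=\phi_j(s_j)$ and $\phi_i(s_j)=0$ for $i\ne j$, we have $W_r(s_j)=\eta_j$. Finally, $|W_r|\le\|\eta\|\Phi/|d|\le\|\eta\|$ on the imaginary axis. ∎

### B. Minimality of the Order

Let $m^*=\min\{\nu+k+\ell,2\nu-1\}$. For a function $V$ that is analytic and non-zero at $s_j$, define
$$
\tau_j(V)=\operatorname{Im}\frac{V'(s_j)}{V(s_j)}=-\frac{d}{d\omega}\log|V(\iota\omega)|\Big|_{\omega=\omega_j}.
$$
The next lemma provides a unimodular parametric moment that no denominator of degree below $m^*$ can interpolate with stationary modulus.

**Lemma 5.** *There are a real-analytic data vector $\eta^{\rm G}(p)$, $p\in[0,1]^\ell$, with $|\eta_j^{\rm G}(p)|=1$ for all $j$ and $p$, and a number $\kappa>0$, with the following property. For every real polynomial $d$ of degree less than $m^*$ with no root in $\sigma(S)$, there is a $p$ such that every real, strictly proper $V=f/d$ that interpolates $\eta^{\rm G}(p)$ satisfies*
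$$
\max_{1\le j\le k}|\tau_j(V)|>0.
$$
*If $\nu$ is even, this maximum is at least $\kappa$.*

*Proof.* Put $h=\nu+2k-m^*=\max\{k-\ell,1-\nu_0\}$. Then $0\le k-h\le\ell$, and $h=0$ is possible only for odd $\nu$. If $\nu$ is odd, we set $\eta_0^{\rm G}=1$ and assume $d(0)>0$, changing the signs of $f$ and $d$ if necessary.

*Step 1: a residue identity.* For $j=1,\dots,k$, let
$$
a_j(s)=\frac{(s-s_j)^2d(s)}{q(s)q_+(s)},
$$
which is analytic and non-zero at $s_j$. Let $V=f/d$ interpolate a unimodular data vector $\eta$, with $\eta_0=1$ if $\nu$ is odd. Suppose that a real polynomial $g$, with $\deg g\le h$ and $g(0)>0$, and signs $v_j\in\{\pm1\}$ satisfy
$$
\eta_j\,a_j(s_j)\,g(s_j)\in-\iota v_j\,\mathbb R_{>0},\qquad j=1,\dots,k. \tag{11}
$$
Since $\deg(fg)\le m^*-2+h=\deg(qq_+)-2$, the residues of $fg/(qq_+)$ sum to zero. The residue at $s_j$ is $(Va_jg)'(s_j)$, and the residue at $s_{-j}$ is its conjugate. Using (11) we obtain
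$$
\nu_0\frac{d(0)g(0)}{q_+(0)^2}+2\sum_{j=1}^k|a_j(s_j)g(s_j)|\;v_j\big(\tau_j(V)+\tau_j(a_j)+\tau_j(g)\big)=0. \tag{12}
$$

If $h=0$, then $k\le\ell$ and $\nu_0=1$. Take $\eta^{\rm G}_j(p)=\exp(2\pi\iota p_j)$ and $g=1$. Choose the signs so that $v_j\tau_j(a_j)\ge0$, and choose $p$ so that (11) holds. The first term of (12) is positive, so the $\tau_j(V)$ cannot all vanish. From now on let $h\ge1$.

*Step 2: test polynomials.* Let $g_r=(s+r)^h$ for $r=1,\dots,k+1$. For each $j=1,\dots,k$, the numbers $\tau_j(g_r)=-h\omega_j/(r^2+\omega_j^2)$ are distinct. Let $4\kappa$ be the least distance between two of them, minimised over $j$.

Consider the map $g\mapsto(\arg(g(s_j)/g_r(s_j)))_{j=1}^h$ on real monic polynomials of degree $h$ near $g_r$. Its derivative at $g_r$ is injective. Indeed, suppose that $\deg\tilde g<h$ and that $\tilde g/g_r$ is real at $s_1,\dots,s_h$. Then $\tilde g(s)g_r(-s)-\tilde g(-s)g_r(s)$ has $2h$ roots and degree less than $2h$, so it is zero. As $g_r(s)$ and $g_r(-s)$ are coprime, $g_r$ divides $\tilde g$, and hence $\tilde g=0$.

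The inverse function theorem now gives $\rho>0$ and real monic polynomials $g_{r,\theta}$ of degree $h$, continuous in $\theta\in[-\rho,\rho]^h$, such that
$$
\arg\frac{g_{r,\theta}(s_j)}{g_r(s_j)}=\theta_j,\qquad j=1,\dots,h.
$$
After decreasing $\rho$ we also have, for all $r$, all $\theta$, and $j=1,\dots,k$,
$$
g_{r,\theta}(0)>0,\qquad \operatorname{Re}\frac{g_{r,\theta}(s_j)}{g_r(s_j)}>0,\qquad|\tau_j(g_{r,\theta})-\tau_j(g_r)|\le\kappa. \tag{13}
$$

*Step 3: the parametric moment.* Choose a polynomial curve $\vartheta:[0,1]\to\mathbb R^h$ through a finite set that is $\rho/2$-dense modulo $2\pi$. By uniform continuity there is $\delta\in(0,1]$ with the following property. Every class in $(\mathbb R/2\pi\mathbb Z)^h$ has a representative that is within $\rho$ of $\vartheta(t)$ for all $t$ in some interval $I\subset[0,1]$ of length $\delta$. With $N=3\pi/\delta$, define
$$
\eta_j^{\rm G}(p)=\exp(\iota\vartheta_j(p_1)),\quad 1\le j\le h,\qquad
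\eta^{\rm G}_{h+i}(p)=\exp(\iota Np_i),\quad 1\le i\le k-h.
$$
None of the choices in Steps 2 and 3 depends on $d$.

*Step 4: the parameter value.* Let $d$ be given. For each $j$, at most one $r$ satisfies $|\tau_j(a_j)+\tau_j(g_r)|<2\kappa$. Since there are $k+1$ values of $r$, we can fix $r$ and signs $v_j$ such that
$$
v_j\big(\tau_j(a_j)+\tau_j(g_r)\big)\ge2\kappa,\qquad j=1,\dots,k. \tag{14}
$$
Choose angles $\zeta_j$ with $\exp(\iota\zeta_j)a_j(s_j)g_r(s_j)\in-\iota v_j\mathbb R_{>0}$. Take the representative of $(\zeta_1,\dots,\zeta_h)$ and the interval $I$ provided by Step 3. For $p_1\in I$, set $\theta_j=\zeta_j-\vartheta_j(p_1)$ and $g=g_{r,\theta}$. Then (11) holds for $j\le h$. For $j=h+i$ it reads
$$
Np_i+\arg\frac{g(s_j)}{g_r(s_j)}\equiv\zeta_j\pmod{2\pi}. \tag{15}
$$

If $h=k$ there are no such conditions, and any $p$ with $p_1\in I$ will do. Otherwise, by (13), the argument in (15) is a continuous function of $p_1$ with values in $(-\pi/2,\pi/2)$. For $i=1$, the left-hand side of (15) therefore increases by more than $N\delta-\pi=2\pi$ between the endpoints of $I$. Hence (15) holds for some $p_1\in I$. With this $p_1$ fixed, the remaining conditions are met by choosing $p_2,\dots,p_{k-h}\in[0,1]$.

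At this $p$, identity (12) applies to every interpolant $V$. If $|\tau_j(V)|<\kappa$ for all $j$, then (13) and (14) make every term of the sum in (12) positive, while the first term is non-negative. This is a contradiction. ∎

By (10), $\eta^{\rm G}$ is the parametric moment of a contractive system that satisfies Assumption 2 and is analytic in $p$. Remark 1 matches this system with $\nu$ states.

**Theorem 6.** *Every contractive fixed-pole model that matches a system with parametric moment $\eta^{\rm G}$ has order at least $\min\{\nu+k+\ell,2\nu-1\}$.*

*Proof.* For each $p$, the function $|W_r(\iota\omega,p)|$ is at most one and equals one at each $\omega_j$. Thus $\tau_j(W_r(\cdot,p))=0$ for all $j$ and $p$. By Lemma 5 this is impossible at any order less than $m^*$. ∎

## V. Margins and Data-Driven Models

### A. Behaviour Below the Minimal Orders

The moments $\eta^{\rm P}$ and $\eta^{\rm G}$ reach the boundary of the admissible region. If they are moved inside by $\epsilon$, smaller models exist. The next result shows that these models develop either a large peak or a nearly undamped pole. In contrast, (4) and (10) have poles independent of $\epsilon$ and uniformly bounded norms.

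**Theorem 7.** *The following statements hold.*

1. *Let $d$ be a monic Hurwitz polynomial of degree less than $m_{\rm P}$. There is $K_1>0$ such that, for all sufficiently small $\epsilon>0$, every passive model with characteristic polynomial $d$ and moments $\eta_j^{\rm P}(p)+\epsilon$ satisfies*
$$
\sup_p\|W_r(\cdot,p)\|_\infty\ge K_1/\epsilon.
$$
2. *Let $\nu$ be even. There is $K_2$, depending only on $S$ and $\ell$, such that, for $0<\epsilon\le1/2$, every contractive fixed-pole model of order less than $m_{\rm G}$ that matches the moments $(1-\epsilon)\eta^{\rm G}(p)$ satisfies*
$$
\operatorname{dist}(\sigma(F),\sigma(S))\le K_2\sqrt\epsilon.
$$

*Both rates are attained, up to constants, at the orders $\nu+1$ and $\nu$, respectively.*

*Proof.* *Statement 1.* Suppose the claim fails. Then there are a sequence $\epsilon\to0$ and models whose norms are bounded by numbers $M_\epsilon$ with $\epsilon M_\epsilon\to0$. Let $T$ be the linear map that sends a strictly proper $V=f/d$ to its values at the $s_j$ and to the derivatives of $\operatorname{Re}V(\iota\omega)$ at the $\omega_j$.

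For $v\in\{\pm1\}^k$, let $V_{v,\epsilon}$ be the transfer function of the model at a parameter where $\eta^{\rm P}_j=\iota v_j$ for $j>0$ and $\eta_0^{\rm P}=0$. The function $\operatorname{Re}V_{v,\epsilon}(\iota\omega)$ is non-negative and equals $\epsilon$ at each $\omega_j$. Its second derivative is uniformly $\mathcal O(M_\epsilon)$, by equivalence of norms in finite dimension. Its first derivative at $\omega_j$ is therefore $\mathcal O(\sqrt{\epsilon M_\epsilon})$.

As the range of $T$ is closed, $TV_{v,\epsilon}\to TV_v$ for some $V_v$ that lies in the space $\mathcal V$ of (6) and satisfies $V_v(s_j)=\iota v_j$ for $j>0$. The vectors $v$ span $\mathbb R^k$, and $\dim\mathcal V\le k$. Hence $T$ is injective on $\mathcal V$. Since $\ker T\subset\mathcal V$, the map $T$ is injective. It follows that $V_{v,\epsilon}\to V_v$ and that $V_{-v}=-V_v\ne0$. Both $V_v$ and $-V_v$ are then positive real, which is impossible.

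*Statement 2.* Let $\alpha=\operatorname{dist}(\sigma(F),\sigma(S))$ and let $m$ be the order. Lemma 5, applied to $W_r/(1-\epsilon)$, gives $p$ and $j$ such that $V=W_r(\cdot,p)$ satisfies $|\tau_j(V)|\ge\kappa$. Let $\pi_i$ be the poles of $V$, listed with multiplicity. The maximum principle in the left half-plane gives
$$
|V(s)|\le\prod_i\frac{|s+\bar\pi_i|}{|s-\pi_i|},\qquad \operatorname{Re}s\le0.
$$
Since $|s_j+\bar\pi_i|=|s_j-\pi_i|\ge\alpha$ and $\|V\|_\infty\le1$, we have $|V|\le3^m$ on the disc $|s-s_j|\le\alpha/2$.

The function $\delta\mapsto\operatorname{Re}\big(\overline{\eta_j^{\rm G}(p)}\,V(s_j+\iota\delta)\big)$ is at most one. At $\delta=0$ it has value $1-\epsilon$ and derivative $-(1-\epsilon)\tau_j(V)$. For $|\delta|=\alpha\sqrt\epsilon/4$, Cauchy's estimates bound the remainder of its first-order Taylor expansion by $3^m\epsilon/2$. Choosing the sign of $\delta$ suitably yields
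$$
(1-\epsilon)\,\kappa\,\alpha\sqrt\epsilon/4\le(1+3^m/2)\,\epsilon,
$$
which is the claim.

*Sharpness.* Take $\mu=0$ in (4) and (7), and drop (3) and (8). The sum of the two singular terms is then at least $-\mathcal O(1/\epsilon)$ in (5) and at most $\mathcal O(1/\epsilon)$ in (9). Thus (4) is passive, of order $\nu+1$, with $\lambda$ and norm $\mathcal O(1/\epsilon)$. Likewise (7) is contractive, of order $\nu$, with $\lambda$ a constant multiple of $\epsilon^{-1/2}$. Its poles are $s_j-1/\lambda+\mathcal O(\lambda^{-2})$. ∎

### B. Dissipative Models from Estimated Moments

The series, basis function, and data-driven methods of [2] return an approximation of the parametric moment. The denominators in (4) and (10) do not depend on the data, so these approximations can be used directly.

**Corollary 8.** *Let system (1) satisfy Assumption 2 and be passive (contractive). Let $\tilde\eta(p)$ be any data vector that is bounded on $\mathcal P$, and project its entries onto the closed right half-plane (closed unit disc). The model (4), with $\lambda$ large enough (the model (10)), built from the projected entries is asymptotically stable and passive (contractive) for all $p$. Moreover,*
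$$
|W_r(s_j,p)-W(s_j,p)|\le|\tilde\eta_j(p)-W(s_j,p)|,\qquad j\in J,\ p\in\mathcal P.
$$

*Proof.* The projection commutes with conjugation, is non-expansive, and fixes the true moments. The claim follows from Theorem 2 and from the second statement of Theorem 4. ∎

### C. Illustration of the Results

Let $\sigma(S)=\{\pm\iota\}$, and write $\eta_1(p)=\varrho(p)+\iota\chi(p)$. For a one-port network, $\varrho\ge0$ and $\chi$ are the resistance and the reactance at $1$ rad/s. With $\beta_1=1$, equation (3) gives $c_1=-2\chi$, and (4) becomes
$$
W_r(s,p)=\frac{\lambda(s+1)(s^2+1)+2\varrho\,s(s+1)-2\chi\,(s^2+s+2)}{(s+1)(s^3+s^2+3s+1)}.
$$
With $t=\omega^2$, a direct computation gives
$$
|Z(\iota\omega)|^2\operatorname{Re}W_r(\iota\omega,p)=\lambda-2\varrho+2\varrho\,\frac{1+t}{(1-t)^2}+2\chi\,\frac{t-2}{t+1}.
$$
The model is therefore passive whenever $\lambda\ge2\varrho+4|\chi|$.

With a Hurwitz denominator of degree three, $\varrho=0$ forces the numerator of the real part to be a non-negative multiple of $(t-1)^2$. All such models are non-negative multiples of one function. They cannot match a network that is purely inductive at $1$ rad/s for one parameter value and purely capacitive for another.

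Table I lists some values given by Theorem 1. The last two rows use the numbers of interpolation points of the linear benchmark in [2]. The entries are worst-case orders, and a particular system may need fewer states.

**Table I.** Worst-case order of a fixed-pole model.

| $\nu$ | Passivity, any $\ell$ | Gain, $\ell=1$ | Gain, $\ell=3$ | Gain, $\ell\ge\nu/2$ |
|---|---|---|---|---|
| 2 | 4 | 3 | 3 | 3 |
| 11 | 17 | 17 | 19 | 21 |
| 32 | 49 | 49 | 51 | 63 |
| 100 | 151 | 151 | 153 | 199 |

## VI. Conclusion

For stable single-input single-output systems and simple interpolation points on the imaginary axis, passivity and $L_2$-gain bounds can be preserved by models in which only the output map depends on the parameter. We have determined the exact worst-case order of such models. Passivity costs $\lfloor\nu/2\rfloor+1$ states beyond $\nu$, whereas a gain bound costs $\lfloor\nu/2\rfloor$ states plus one per parameter, up to a total order of $2\nu-1$. The results concern interpolation and dissipativity, and do not provide accuracy estimates between the interpolation points. Other supply rates, multivariable systems, and repeated or off-axis interpolation points have not been treated.
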